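\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}

\title{Deriving the largest eigenvalue distribution of a singular beta $F$-matrix with the Laplace transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of the formula of Shimizu and Hashiguchi for the distribution of the largest eigenvalue of a singular beta $F$-matrix.
As in their theorem, the matrix is the ratio of a singular and a nonsingular Wishart matrix, independent and central, with real, complex or quaternion entries and arbitrary positive definite covariance matrices.
The singular matrix enters only through its Laplace transform, which is a Gaussian integral.
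No singular density or Jacobian, joint density of eigenvalues, or beta-type integral is needed.
The series in the formula converges near the origin and is continued analytically elsewhere.
The same argument gives a series of positive terms that converges on the whole positive axis.

\section{Introduction}
Roy's test, in multivariate analysis of variance and in the comparison of two covariance matrices, is based on the largest eigenvalue of a ratio of two Wishart matrices.
When both matrices are real and nonsingular, Chikuse~\cite{Chikuse1977} expressed its distribution function by a Gauss hypergeometric function of a matrix argument.
Hashiguchi et al.~\cite{Hashiguchi2018} obtained this expression from the density of the $F$-matrix and Euler's integral.
Dubbs and Edelman~\cite{Dubbs2014} treated nonsingular ensembles for every $\beta>0$ by means of the joint density of the eigenvalues and a Selberg-type integral.

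When the numerator is singular, it has no Lebesgue density and the Euler integral just mentioned diverges.
For real matrices with equal covariances, Chiani~\cite{Chiani2016} found a Pfaffian formula that includes this case.
Shimizu and Hashiguchi~\cite[Theorem~3]{ShimizuF} solved the problem for arbitrary covariances and $\beta=1,2,4$.
They start from the singular Wishart density and apply the Jacobian conjectured by Uhlig~\cite{Uhlig1994} and proved in \cite{Garcia1997,Garcia2013}.
A second Jacobian and an integral over the Stiefel manifold then give the joint density of the eigenvalues.
Finally, all eigenvalues but the largest are integrated out with an extension of a lemma of Sugiyama~\cite{Sugiyama1967}.
We know of no other proof of their theorem.

In this paper, we replace all of these steps by one observation.
If $U$ is a positive semidefinite random matrix of any rank, the Laplace transform of $Y\mapsto\Pr(U<Y)$ is a constant times a power of a determinant times the Laplace transform of $U$.
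For a Wishart matrix, the binomial series inverts this product, and averaging over the denominator of the $F$-matrix gives the theorem.

The tools are classical.
Herz~\cite{Herz1955} built hypergeometric functions of a matrix argument from Laplace transforms.
Constantine~\cite{Constantine1963} computed the Laplace transform of a zonal polynomial, deduced the beta integral from it, and so obtained $\Pr(U<Y)$ for a nonsingular real Wishart matrix.
The translation of the cone behind our observation is the lack-of-memory property of the matrix exponential distribution studied by Richards~\cite{Richards1981}.
Letac and Massam~\cite{Letac2018}, among others, handled singular Wishart laws through Laplace transforms and zonal expansions.
Our contribution is to combine these ideas into a direct proof.

Section~2 fixes the notation and states the textbook facts that we quote.
Section~3 contains the proof and the series of positive terms.
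In Section~4, we check the result in two cases.

\section{Hypergeometric functions of matrix arguments}
Fix $\beta\in\{1,2,4\}$, and let $\mathbb{F}_\beta$ be $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$ accordingly.
For Hermitian matrices over $\mathbb{F}_\beta$, the inequality $X<Y$ means that $Y-X$ is positive definite, $|X|$ is the product of the eigenvalues of $X$, and $(dX)$ is Lebesgue measure on the independent real coordinates.
We write $\tr$ for the real part of the trace and $\etr=\exp\tr$.
For positive integers $m$, $n$ and $p\geq m$, put
\[
a=\frac{n\beta}{2},\qquad b=\frac{p\beta}{2},\qquad d=\frac{(m-1)\beta}{2}+1,\qquad c=a+d.
\]
Note that $b>d-1$.
Let $P^k_m$ be the set of partitions $\kappa$ of $k$ with at most $m$ parts, and let
\[
\Gamma_m(t)=\pi^{m(m-1)\beta/4}\prod_{i=1}^m\Gamma\Bigl(t-\frac{(i-1)\beta}{2}\Bigr),\qquad
(t)_\kappa=\prod_{i=1}^m\prod_{j=0}^{\kappa_i-1}\Bigl(t-\frac{(i-1)\beta}{2}+j\Bigr).
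\]
The Jack polynomial $C_\kappa(X)$ of parameter $2/\beta$ is symmetric and homogeneous of degree $k$ in the eigenvalues of the $m\times m$ Hermitian matrix $X$.
It is positive for $X>0$ and is normalized by $\sum_{\kappa\in P^k_m}C_\kappa(X)=(\tr X)^k$.

We quote two standard identities; see Muirhead~\cite[Chapter~7]{Muirhead1982} for $\beta=1$, and Gross and Richards~\cite{Gross1987} or Faraut and Kor\'anyi~\cite[Chapters~XI and~XII]{Faraut1994} for $\beta=1,2,4$.
The first is the binomial series
\begin{equation}\label{binomial}
\sum_{k=0}^\infty\sum_{\kappa\in P^k_m}(t)_\kappa\frac{C_\kappa(X)}{k!}=|I_m-X|^{-t}
\qquad(t\in\mathbb{R},\ -I_m<X<I_m).
\end{equation}
The second is the gamma integral: for $t>d-1$ and $S>0$,
\begin{equation}\label{gamma}
\int_{Y>0}\etr(-SY)|Y|^{t-d}C_\kappa(Y)(dY)=\Gamma_m(t)(t)_\kappa|S|^{-t}C_\kappa(S^{-1}).
\end{equation}
Both also underlie the original proof, which uses (\ref{binomial}) directly and takes Sugiyama's lemma from the beta integral, a consequence of (\ref{gamma}).
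We also use the uniqueness of Laplace transforms: if $\int_{Y>0}\etr(-SY)f(Y)(dY)$ converges absolutely and vanishes for all $S>I_m$, then $f=0$ almost everywhere.

For $\boldsymbol{\alpha}=(\alpha_1,\dots,\alpha_r)$, the hypergeometric function of $X$ is
\[
{}_rF_1(\boldsymbol{\alpha};c;X)=\sum_{k=0}^\infty\sum_{\kappa\in P^k_m}\frac{(\alpha_1)_\kappa\cdots(\alpha_r)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{k!}.
\]
For $n<m$ and an $n\times n$ Hermitian matrix $T$, the heterogeneous hypergeometric function of Shimizu and Hashiguchi~\cite{ShimizuW} is
\[
{}_rF_1^{(\beta;m,n)}(\boldsymbol{\alpha};c;X,T)=\sum_{k=0}^\infty\sum_{\kappa\in P^k_n}\frac{(\alpha_1)_\kappa\cdots(\alpha_r)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)C_\kappa(T)}{k!\,C_\kappa(I_m)}.
\]

Two identities will translate our answer into their notation.
If $\kappa$ has more than $n$ parts, then $(a)_\kappa=0$, because the factor with $i=n+1$ and $j=0$ vanishes.
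If $\kappa\in P^k_n$, then $C_\kappa(I_n)/C_\kappa(I_m)=(a)_\kappa/(m\beta/2)_\kappa$ by Stanley~\cite[Theorem~5.4]{Stanley1989}.
Hence, as noted in \cite{ShimizuF}, the following two series agree term by term:
\begin{equation}\label{hetero}
{}_2F_1(a,t;c;X)={}_2F_1^{(\beta;m,n)}\Bigl(t,\frac{m\beta}{2};c;X,I_n\Bigr).
\end{equation}
Next, with $\gamma_l=\prod_{j=0}^{l-1}\Gamma(1+j\beta/2)$, the definition of the multivariate gamma function gives
\begin{equation}\label{constant}
\frac{\Gamma_m(d)}{\Gamma_m(c)}=\frac{\gamma_m\gamma_n}{\gamma_{m+n}}=\frac{\Gamma_n\{(n-1)\beta/2+1\}}{\Gamma_n(c)}.
\end{equation}

\section{Exact distribution of the largest eigenvalue}
For $\Theta>0$, the beta-Wishart distribution $W^\beta_m(n,\Theta)$ is the law of $XX^\ast$, where $X\in\mathbb{F}_\beta^{m\times n}$ has density proportional to $\etr(-\frac{\beta}{2}X^\ast\Theta^{-1}X)$.
It is singular if $n<m$.
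For $p\geq m$ and $S>0$, the distribution $W^\beta_m(p,\frac{\beta}{2}S^{-1})$ has the usual Wishart density~\cite{Garcia2011}
\begin{equation}\label{density}
\frac{|S|^b}{\Gamma_m(b)}\etr(-SY)|Y|^{b-d},\qquad Y>0.
\end{equation}

The first lemma is a case of the Laplace transform formula of Herz~\cite{Herz1955} and Constantine~\cite{Constantine1963}.
We apply it once to identify the distribution function of the numerator and once to average over the denominator.

\begin{lemma}\label{lem:laplace}
Let $u\in\{a,d\}$, $t>d-1$ and $S>I_m$. Then
\[
\int_{Y>0}\etr(-SY)|Y|^{t-d}\,{}_1F_1(u;c;\pm Y)(dY)=\Gamma_m(t)|S|^{-t}\,{}_2F_1(u,t;c;\pm S^{-1}),
\]
and the integral and both series converge absolutely.
\end{lemma}
\begin{proof}
Either $(u)_\kappa=0$, or each factor of $(u)_\kappa$ is positive and less than the corresponding factor of $(c)_\kappa$.
So the absolute values of the terms of ${}_1F_1(u;c;\pm Y)$ sum to at most $\etr(Y)$.
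Since $\etr\{-(S-I_m)Y\}|Y|^{t-d}$ is integrable, we may apply (\ref{gamma}) term by term.
\end{proof}

The formula in the next lemma is due to Constantine~\cite{Constantine1963} for $\beta=1$ and $n\geq m$.
For $n<m$, it is a form of the distribution of the largest Wishart eigenvalue, which Shimizu and Hashiguchi~\cite{ShimizuW} derived from the joint density of the eigenvalues.
The proof below makes no distinction between the two cases.

\begin{lemma}\label{lem:wishart}
Let $U\sim W^\beta_m(n,\frac{\beta}{2}I_m)$ with $n\geq1$. Then, for almost every $Y>0$,
\begin{equation}\label{cdf}
\Pr(U<Y)=\frac{\Gamma_m(d)}{\Gamma_m(c)}|Y|^a\,{}_1F_1(a;c;-Y).
\end{equation}
\end{lemma}
\begin{proof}
We have $U=ZZ^\ast$, where the $mn\beta$ real coordinates of $Z$ are independent with density $\pi^{-1/2}e^{-z^2}$.
Diagonalizing $S>0$ by a unitary matrix therefore gives $\E\etr(-SU)=|I_m+S|^{-a}$.
By Tonelli's theorem, the translation $Y=U+W$, and (\ref{gamma}) with $t=d$ and $\kappa=0$,
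\begin{align}
\int_{Y>0}\etr(-SY)\Pr(U<Y)(dY)
&=\E\int_{W>0}\etr\{-S(U+W)\}(dW)\nonumber\\
&=\Gamma_m(d)|S|^{-d}|I_m+S|^{-a}.\label{key}
\end{align}
For $S>I_m$, Lemma~\ref{lem:laplace} with $t=c$ and (\ref{binomial}) show that the right-hand side of (\ref{cdf}) has the Laplace transform
\[
\Gamma_m(d)|S|^{-c}\,{}_2F_1(a,c;c;-S^{-1})=\Gamma_m(d)|S|^{-c}|I_m+S^{-1}|^{-a}.
\]
This equals (\ref{key}) because $c=a+d$, and uniqueness gives (\ref{cdf}).
\end{proof}

We now prove Theorem~3 of \cite{ShimizuF}.
It depends on $\Sigma_1\Sigma_2^{-1}$ only through its eigenvalues, so we use the similar Hermitian matrix
\[
\Sigma=\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}
\]
and denote its smallest eigenvalue by $\lambda_{\min}$.

\begin{theorem}[Shimizu and Hashiguchi]\label{thm:main}
Let $\beta\in\{1,2,4\}$, $p\geq m>n\geq1$ and $\Sigma_1,\Sigma_2>0$.
If $A\sim W^\beta_m(n,\Sigma_1)$ and $B\sim W^\beta_m(p,\Sigma_2)$ are independent, then the largest eigenvalue $q_1$ of $B^{-1/2}AB^{-1/2}$ satisfies
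\begin{align}
\Pr(q_1<x)&=K\,|\Sigma|^{-n\beta/2}x^{mn\beta/2}\nonumber\\
&\quad\times{}_2F_1^{(\beta;m,n)}\Bigl(\frac{(n+p)\beta}{2},\frac{m\beta}{2};\frac{(m+n-1)\beta}{2}+1;-x\Sigma^{-1},I_n\Bigr),\label{main}
\end{align}
where
\[
K=\frac{\Gamma_m\{(n+p)\beta/2\}\,\Gamma_n\{(n-1)\beta/2+1\}}{\Gamma_m(p\beta/2)\,\Gamma_n\{(m+n-1)\beta/2+1\}}.
\]
The series converges absolutely for $0<x<\lambda_{\min}$.
It continues analytically along the positive axis, and with this continuation (\ref{main}) holds for every $x>0$.
\end{theorem}
\begin{proof}
For $x>0$, put
\[
U=\frac{\beta}{2}\Sigma_1^{-1/2}A\Sigma_1^{-1/2},\qquad
V=\frac{\beta x}{2}\Sigma_1^{-1/2}B\Sigma_1^{-1/2},\qquad S=\frac{\Sigma}{x}.
\]
The events $q_1<x$, $A<xB$ and $U<V$ coincide.
The matrix $U$ is as in Lemma~\ref{lem:wishart}, and $V$ is independent of $U$ with density (\ref{density}). Hence
\begin{equation}\label{average}
\Pr(q_1<x)=\frac{|S|^b}{\Gamma_m(b)}\int_{Y>0}\etr(-SY)|Y|^{b-d}\Pr(U<Y)(dY).
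\end{equation}
If $x<\lambda_{\min}$, then $S>I_m$. Inserting (\ref{cdf}) and using Lemma~\ref{lem:laplace} with $t=a+b$, we get
\begin{equation}\label{gauss}
\Pr(q_1<x)=\frac{\Gamma_m(a+b)\Gamma_m(d)}{\Gamma_m(b)\Gamma_m(c)}\,|x\Sigma^{-1}|^{a}\,{}_2F_1(a,a+b;c;-x\Sigma^{-1}).
\end{equation}
By (\ref{hetero}) and (\ref{constant}), this is (\ref{main}).

Finally, for complex $x$ with $\Re(1/x)>\varepsilon>0$, the integrand in (\ref{average}) is bounded in modulus by the integrable function $\etr(-\varepsilon\Sigma Y)|Y|^{b-d}$.
Thus $x^{-ma}\Pr(q_1<x)$ extends holomorphically to $\Re x>0$, which supplies the continuation and proves (\ref{main}) for every $x>0$.
\end{proof}

The assumption $n<m$ was used only to pass to the heterogeneous notation.
So (\ref{gauss}) holds for every $n\geq1$, and it includes the nonsingular real formula of \cite{Chikuse1977,Hashiguchi2018}.

The continuation can be written as a convergent series.
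In \cite{Hashiguchi2018,ShimizuF} this is done with an Euler relation, but the two lemmas give it directly.

\begin{corollary}\label{cor:positive}
Under the assumptions of Theorem~\ref{thm:main}, for every $x>0$,
\begin{equation}\label{positive}
\Pr(q_1<x)=K\,\frac{x^{ma}|\Sigma|^{b}}{|\Sigma+xI_m|^{a+b}}\;{}_2F_1\bigl(d,a+b;c;x(\Sigma+xI_m)^{-1}\bigr),
\end{equation}
where the series converges and has positive terms.
\end{corollary}
\begin{proof}
Let $S>0$, and apply Lemma~\ref{lem:laplace} with $u=d$, $t=c$ and $I_m+S$ in place of $S$.
By (\ref{binomial}), the function
\[
\frac{\Gamma_m(d)}{\Gamma_m(c)}|Y|^a\etr(-Y)\,{}_1F_1(d;c;Y)
\]
has the Laplace transform $\Gamma_m(d)|I_m+S|^{-c}|I_m-(I_m+S)^{-1}|^{-d}$, which is again (\ref{key}).
This function therefore equals $\Pr(U<Y)$ almost everywhere.
Insert it into (\ref{average}), and apply Lemma~\ref{lem:laplace} in the same way with $t=a+b$.
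This is allowed for every $x>0$ because $I_m+\Sigma/x>I_m$, and by (\ref{constant}) the result is (\ref{positive}).
The terms are positive because $d$, $a+b$ and $c$ all exceed $(m-1)\beta/2$.
\end{proof}

\section{Examples}
Suppose first that $b=d$, that is, $p=m+1$ for $\beta=1$ or $p=m$ for $\beta=2$.
Then (\ref{key}) and (\ref{average}) give, with no series at all,
\begin{equation}\label{closed}
\Pr(q_1<x)=|I_m+\Sigma/x|^{-a}=|x\Sigma^{-1}|^a\,|I_m+x\Sigma^{-1}|^{-a}.
\end{equation}
This agrees with (\ref{gauss}), since $a+b=c$ and $K=1$.
The last factor in (\ref{closed}) is singular at $x=-\lambda_{\min}$, so the continuation in Theorem~\ref{thm:main} cannot be dispensed with.

This case also settles two misprints in the arXiv version of \cite{ShimizuF}.
The lower parameter in its equation~(9) is printed as $\{(m+n-1)\beta+1\}/2$, whereas the proof there arrives at $c=(m+n-1)\beta/2+1$.
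With a lower parameter $c'$, the linear term of the series in (\ref{main}) would be $-(ac/c')\,x\tr\Sigma^{-1}$, so (\ref{closed}) forces $c'=c$.
Likewise, its equation~(10) has $a$ where (\ref{positive}) has the first parameter $d$.
With a first parameter $u$, the right-hand side of (\ref{positive}) would be $|S|^{d-u}|I_m+S|^{u-c}$ with $S=\Sigma/x$, so (\ref{closed}) forces $u=d$.

Next, take $\beta=1$, $p=10$, $m=5$, $n=3$ and $\Sigma=I_5$.
From $C_{(1)}(I_5)=5$, $C_{(2)}(I_5)=35/3$ and $C_{(1,1)}(I_5)=40/3$, equation (\ref{gauss}) gives
\[
\Pr(q_1<x)=\frac{693}{4}\,x^{15/2}\Bigl\{1-\frac{65}{6}x+\frac{17095}{264}x^2+O(x^3)\Bigr\}\qquad(x\to0).
\]
This matches the expansion of the closed form in equation~(17) of \cite{ShimizuF}.

\section{Conclusion}
For $\beta=1,2,4$, $p\geq m>n$ and arbitrary positive definite covariance matrices, we obtained the distribution of the largest eigenvalue of a central singular beta $F$-matrix from the Laplace transform (\ref{key}), the binomial series and the gamma integral.
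The number of degrees of freedom of the numerator appears in (\ref{key}) only as an exponent, which explains why the singular and nonsingular cases share the formula (\ref{gauss}).
The argument bypasses the density of the $F$-matrix and the joint density of its eigenvalues, for which we refer to \cite{ShimizuF}.

\end{document}
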